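\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\gf}{\mathrm{gf}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Slow and fast convergence for prescribed damping]{Slow and fast convergence of second order gradient systems for prescribed damping parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the systems $\ddot y+(\gamma+\alpha/s)\dot y+\nabla g(y)=0$, $\gamma>0$, $\alpha\in\R$, together with the gradient flow. After a change of time, L\'aszl\'o's system with unbounded damping is the case $\alpha=1/2$. The known \L{}ojasiewicz rates have the same exponent for all these systems. We show that the true rates need not. Given a semi-algebraic set $S$ of parameters and a rational $\theta\in(1/2,1)$, we construct a coercive semi-algebraic function on $\R^4$ with Lipschitz gradient, with quadratic growth, and with no critical points other than global minimizers. For parameters in $S$, an open set of its trajectories converges exactly at the \L{}ojasiewicz rate $s^{-(1-\theta)/(2\theta-1)}$. For all other parameters, every trajectory converges exponentially. A noncoercive variant prescribes in the same way the parameters for which unbounded trajectories exist. In particular, the system with unbounded damping and the heavy ball system are not equivalent. In contrast, for coercive semi-algebraic $C^2$ functions with Lipschitz gradient whose critical points are global minimizers, exponential convergence of all trajectories does not depend on the parameters.
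\end{abstract}

\maketitle

\section{Introduction}

Let $g:\R^n\to\R$ be a differentiable, not necessarily convex function whose gradient is $L_g$-Lipschitz. L\'aszl\'o \cite{L} associates the system
\begin{equation}\label{DS}\tag{DS}
\frac{\lambda}{t^2}\ddot x(t)+\frac{\gamma_0}{t}\dot x(t)+\nabla g(x(t))=0,\qquad \lambda,\gamma_0>0,
\end{equation}
with the problem
\begin{equation}\tag{P}
\inf_{x\in\R^n}g(x).
\end{equation}
After division by $\lambda/t^2$, the damping in \eqref{DS} is unbounded. It is proved in \cite{L} that bounded trajectories converge to critical points if $g$ is semi-algebraic and bounded below. The rate is $O(e^{-at^2})$ if $g$ has \L{}ojasiewicz exponent $\theta=\frac12$ at the limit, and $O(t^{-2(1-\theta)/(2\theta-1)})$ if $\theta\in(\frac12,1)$. More general coefficients are treated in \cite{KL}.

The substitution $s=t^2/(2\sqrt\lambda)$, $y(s)=x(t)$ turns \eqref{DS} into
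\begin{equation}\label{S}\tag{S}
\ddot y(s)+\Big(\gamma+\frac{\alpha}{s}\Big)\dot y(s)+\nabla g(y(s))=0
\end{equation}
with $\gamma=\gamma_0/\sqrt\lambda$ and $\alpha=\frac12$. For $\alpha=0$, \eqref{S} is the heavy ball system of \cite{HJ,BBJ}, and the case $\alpha>0$ is studied in \cite{BCL}. In the time $s$, all these systems have the same guarantee as the gradient flow $\dot y+\nabla g(y)=0$, namely
\begin{equation}\label{rates}
\|y(s)-\bar y\|=
\begin{cases}
O(e^{-as})\ \text{for some }a>0,&\theta=\frac12,\\[2pt]
O\big(s^{-\frac{1-\theta}{2\theta-1}}\big),&\frac12<\theta<1.
\end{cases}
\end{equation}
Written in the time $t=\sqrt s$, the heavy ball system differs from an instance of \eqref{DS} only by the term $-\dot x/(4t^3)$. For this reason it is remarked in \cite{L} that the two appear to be equivalent in some sense. We ask whether their true rates agree, and for which parameters the second line of \eqref{rates} can be improved on a given function.

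Earlier work suggests that the parameters should not matter. Polynomial lower bounds are known under homogeneity-type assumptions or converse gradient inequalities \cite{H,GGH,Ba}, and their exponents do not involve the size of the friction. The friction is known to affect the constant $a$ in \eqref{rates}, see \cite{AGV,KW}. The coefficient $\alpha$ is known to affect polynomial exponents when $\gamma=0$ \cite{ADR}, but then $\alpha/s$ is the whole damping. As for boundedness, Josz and Li \cite{JL} show for definable functions that it passes from the gradient flow to the heavy ball system with given initial data, once the mass is small enough.

We prove that, in the class of functions used in \cite{L}, the dependence on the parameters can follow any semi-algebraic pattern. Let $S$ be a semi-algebraic set of pairs $(\gamma,\alpha)$, to which the gradient flow may be added, and let $\theta\in(\frac12,1)$ be rational. Theorem \ref{main} gives one coercive semi-algebraic function on $\R^4$ with Lipschitz gradient for which the second line of \eqref{rates} is attained on an open set of initial data if the parameter is in $S$, while every trajectory converges exponentially if it is not. Theorem \ref{unbounded} gives a noncoercive function for which unbounded trajectories exist exactly for the parameters in $S$. So the term $-\dot x/(4t^3)$ can decide between exponential and polynomial convergence, and between convergence and divergence, in either direction. We know of no earlier example in which it has such an effect.

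The examples are not of class $C^2$, which is the class of \cite{BBJ}, and in Theorem \ref{main} this is necessary. Theorem \ref{smooth} shows that for $C^2$ functions which are otherwise of the same kind, either all the systems converge exponentially from all initial data or none does.

Our functions have quadratic growth, but on a thin ledge their gradient is much smaller than this growth suggests. Near minimizers of $C^2$ functions this cannot happen \cite{RB}, and less regular functions with quadratic growth but without the exponent $\frac12$ appear in \cite{RB,JO}. The new ingredient is a pair of coordinates that are attached by springs to a particle creeping along the ledge. Their elongations determine $(\gamma,\alpha)$. Being positions, they can be used in the definition of $g$ to bend the ledge so that the particle either stays on it or falls off.

Section 2 collects three standard lemmas, and Section 3 contains the construction. In Section 4 we classify the trajectories and obtain the result on boundedness. Section 5 is devoted to the rates.

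\section{Preliminaries}

The parameter set is $\PP=((0,+\infty)\times\R)\cup\{\gf\}$, where $\gf$ stands for the gradient flow. We call $S\subseteq\PP$ semi-algebraic if $S\setminus\{\gf\}$ is. For $\omega=(\gamma,\alpha)$ we put $\mu=1$. For $\omega=\gf$ we put $\mu=0$, $\gamma=1$, $\alpha=0$. With
\[
c(s)=\gamma+\frac\alpha s,\qquad D=\mu\frac{d^2}{ds^2}+c(s)\frac{d}{ds},
\]
the system with parameter $\omega$ is $Dy+\nabla g(y)=0$. Its initial data are $(y,\dot y)$ if $\mu=1$ and $y$ if $\mu=0$, given at some positive time. Since $\nabla g$ is Lipschitz, solutions exist on $(0,+\infty)$, and the data at any two times are related by a homeomorphism.

We write $r_\pm=\max(\pm r,0)$. A function of $s$ is \emph{exponentially small} if it is $O(e^{-as})$ for some $a>0$. A trajectory \emph{converges exponentially} if $y-\bar y$ is exponentially small for some point $\bar y$. The constant $a$ may depend on the trajectory.

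\begin{definition}
A function $g\ge0$ has \emph{exponent} $\theta\in[\frac12,1)$ at a zero $\bar x$ if $g^\theta\le C\|\nabla g\|$ near $\bar x$ for some $C$. It has \emph{quadratic growth} if $g^{-1}(0)\neq\emptyset$ and $\dist(\cdot,g^{-1}(0))^2\le Cg$ on $\R^n$ for some $C$.
\end{definition}

A nonnegative semi-algebraic $C^1$ function has some exponent at each of its zeros \cite{BDL}.

\begin{definition}
A continuous function $F$ is \emph{regular} if, as $s\to+\infty$,
\[
F(s)=F_0+\frac{F_1}{s}+\frac{F_2+F_3\log s}{s^2}+O(s^{-5/2})
\]
for some constants $F_0,\dots,F_3$.
\end{definition}

Sums and products of regular functions are regular, and so is $1/F$ if $F_0\ne0$.

\begin{lemma}\label{linear}
Let $m\in\{0,1\}$, let $a,d$ be continuous functions with positive limits at $+\infty$, and let $m\ddot Y+a\dot Y+dY=F$.
\begin{itemize}
\item[(i)] If $F$ is $o(1)$, or $O(s^{-j})$ with $j>0$, or exponentially small, then the same holds for $Y$, $\dot Y$ and $m\ddot Y$.
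\item[(ii)] If $a,d,F$ are regular, then $Y$ is regular and its coefficients $Y_0,Y_1$ are those of $F/d$. Moreover $\dot Y=-Y_1s^{-2}+O(s^{-5/2})$ and $m\ddot Y=O(s^{-5/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
The limiting homogeneous equation is exponentially stable. Hence the propagator from time $s'$ to time $s\ge s'$ has norm at most $Ce^{-\eta(s-s')}$ for large $s'$, with $\eta>0$. Variation of constants gives (i).

For (ii), let $Y_0,Y_1$ be the first two coefficients of $F/d$. Let $Z$ be the expansion of $F/d$ without its remainder, plus $(a_0/d_0)Y_1s^{-2}$. Then $m\ddot Z+a\dot Z+dZ=F+O(s^{-5/2})$, and (i) applies to $Y-Z$.
\end{proof}

The next lemma is a scalar form of the classical alternative between slow and fast solutions, see \cite{H}.

\begin{lemma}\label{cone}
Fix $\omega\in\PP$, and let $u$ be a real function.
\begin{itemize}
\item[(i)] There is $\e_0>0$, depending only on $\omega$, such that the following holds for large $s_1$. If $|Du|\le\e_0|u|$ on $[s_1,s_2)$ and $\mu|\dot u(s_1)|<\frac\gamma4|u(s_1)|$, then $|\dot u|<\frac\gamma4|u|$ on $[s_1,s_2)$.
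\item[(ii)] Let $|Du|\le o(1)|u|$ as $s\to+\infty$. If $\mu|\dot u|<\frac\gamma4|u|$ at arbitrarily large times, then $\dot u/u\to0$. Otherwise $u$ is exponentially small.
\end{itemize}
\end{lemma}

\begin{proof}
The case $\mu=0$ is immediate. If $\mu=1$, then $p=-\dot u/u$ satisfies $\dot p=-(c-p)p-Du/u$. So $p$ cannot leave $(-\frac\gamma4,\frac\gamma4)$, and $u$ cannot vanish while $p$ is bounded. This proves (i). In that interval $c-p\ge\gamma/2$ for large $s$, so $p\to0$ if $Du/u\to0$. If instead $|u|\le\frac4\gamma|\dot u|$ for all large $s$, then $\frac{d}{ds}\dot u^2\le-\gamma\dot u^2$ for large $s$. Hence $\dot u$ and $u$ are exponentially small.
\end{proof}

We need \eqref{rates} for all $\omega\in\PP$ and with uniform constants. We include the usual proof, which rests on the perturbed energy of \cite{HJ}.

\begin{lemma}\label{loj}
Let $g\ge0$ have a Lipschitz gradient and fix $\omega\in\PP$. There is $s_*>0$ such that every trajectory has the following properties.
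\begin{itemize}
\item[(i)] The energy $E=g(y)+\frac\mu2\|\dot y\|^2$ is nonincreasing on $[s_*,+\infty)$, $\dot y\to0$, and $\nabla g(y)\to0$.
\item[(ii)] Let $s_1\ge s_*$ and $\theta\in[\frac12,1)$, and let $g^\theta\le C_0\|\nabla g\|$ on the ball of radius $r$ about $y(s_1)$. If $E(s_1)\le\e$, then $y$ stays in this ball and converges to a zero $\bar y$ of $g$. For $s\ge s_1$,
\[
\|y(s)-\bar y\|+\|\dot y(s)\|\le
\begin{cases}Ce^{-(s-s_1)/C},&\theta=\frac12,\\ C(1+s-s_1)^{-\frac{1-\theta}{2\theta-1}},&\theta>\frac12.\end{cases}
\]
Here $\e,C>0$ depend only on $\omega,L_g,C_0,r,\theta$.
\item[(iii)] If a limit point $\bar y$ of $y$ is a zero at which $g$ has exponent $\theta$, then \eqref{rates} holds.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $s_*$ with $\gamma/2\le c\le2\gamma$ on $[s_*,+\infty)$. We have $\dot E=-c\|\dot y\|^2$, and $\|\nabla g\|^2\le2L_gg$ because $g\geq0$. For small $\eta>0$, the function $V=E+\mu\eta\langle\nabla g(y),\dot y\rangle$ therefore satisfies $E/2\le V\le2E$ and
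\[
\dot V\le-C^{-1}\big(\|\dot y\|+\|\nabla g(y)\|\big)^2\quad\text{a.e.}
\]
So $\dot y$ and $\nabla g(y)$ are square integrable. They are also Lipschitz, since $E$ is bounded, and (i) follows.

In (ii) take $\e\le1$. While $y$ is in the ball, $V^\theta\le C(\|\dot y\|+\|\nabla g(y)\|)$. Hence, as long as $V>0$,
\[
\|\dot y\|\le-C\frac{d}{ds}V^{1-\theta},\qquad \dot V\le-C^{-1}V^{2\theta}.
\]
If $V$ vanishes, $y$ is constant. For small $\e$ the first inequality keeps $y$ in the ball and gives $\|y-\bar y\|\le CV^{1-\theta}$. Also $\|\dot y\|\le CV^{1/2}\le C'V^{1-\theta}$. Integrating the second inequality proves (ii). In (iii) we have $E\to0$ by (i), so (ii) applies at a large time when $y$ is close to $\bar y$.
\end{proof}

\section{The objective functions}

Fix a semi-algebraic set $S\subseteq\PP$. We treat two cases at once.
\begin{itemize}
\item[] \textbf{Case I.} $q>2$ is rational, $u_*=0$ and $J=[-1,1]$.
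\item[] \textbf{Case II.} $q=-1$, $u_*=+\infty$ and $J=[1,+\infty)$.
\end{itemize}
In both cases we set
\[
k=q-2,\qquad N=6k+2,\qquad M=4N,\qquad h=h(u)=\sgn(q)\,u^k\quad(u>0).
\]
The numbers $q,k,N,M$ have the same sign, and $h\to0$ as $u\to u_*$. Symbols $O(u^\nu)$ refer to this limit.

\subsection*{The model function}
For $\zeta\in\R$ and $b\ge0$ let
\[
B(\zeta,b)=\tfrac12(\zeta+2b)_+^2-(\zeta+b)_+^2+\zeta_+^2
=\begin{cases}b^2+\frac12\zeta|\zeta|,&\zeta\ge-b,\\[2pt] \frac12(\zeta+2b)_+^2,&\zeta\le-b.\end{cases}
\]
As a function of $\zeta$, it is nondecreasing and has a horizontal inflection at $\zeta=0$, at height $b^2$. This inflection is the ledge. The gradient of $B$ is Lipschitz, and inspection of the pieces gives
\begin{equation}\label{B}
\begin{gathered}
B\ge\tfrac18(\zeta+2b)_+^2,\qquad \zeta_+\le B_\zeta\le\zeta_++b,\qquad 0\le B_b\le2b,\\
B_\zeta=|\zeta|\ \text{ and }\ B_b=2b\ \text{ if }\zeta\ge-b,\qquad B\le5B_\zeta^2\ \text{ if }|\zeta|\ge b/2.
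\end{gathered}
\end{equation}

Choose a monotone semi-algebraic function $b:\R\to[0,2]$ as follows. In Case I, $b(u)=u_+^{q/2}/\sqrt q$ for $u\le1$, and $b$ is $C^2$ on $(0,+\infty)$ and constant for large $u$. In Case II, $b(u)=u^{-1/2}$ for $u\ge1$, and $b$ is $C^2$ on $\R$ and constant for $u\le0$. In both cases $b'$ and $bb''$ are bounded, and $(b^2)'=uh$ for positive $u\in J$. Define
\[
G(u,e_1,e_2,\zeta)=B(\zeta,b(u))+\tfrac12(e_1^2+e_2^2)+\tfrac12\dist(u,J)^2+\tfrac12(\zeta+4)_-^2,
\]
and let $\Sigma=\{|\zeta|<b(u)/2\}\subseteq\R^4$.

\begin{lemma}\label{model}
The function $G\ge0$ is semi-algebraic, has a Lipschitz gradient and has quadratic growth. Moreover:
\begin{itemize}
\item[(i)] its critical points are its zeros, and $G\le5\|\nabla G\|^2$ outside $\Sigma$;
\item[(ii)] in Case I, $G$ is coercive, its least exponent at the origin is $1-1/q$, and it has exponent $\frac12$ at all other zeros;
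\item[(iii)] in Case II, it has exponent $\frac12$ at all zeros.
\end{itemize}
\end{lemma}

\begin{proof}
The only term of $\nabla G$ that is not obviously Lipschitz is $B_b(\zeta,b(u))b'(u)$. It is continuous, and by \eqref{B} its derivatives are bounded by $C(|b'|+b'^2+b|b''|)$. We have
\[
G^{-1}(0)=\{u\in J,\ e_1=e_2=0,\ -4\le\zeta\le-2b(u)\}.
\]
Quadratic growth follows from the first inequality in \eqref{B} and the Lipschitz continuity of $b$.

The two terms of $G_u$ never have opposite signs, and the two terms of $G_\zeta$ are never both nonzero. Thus
\[
|G_u|=B_b|b'|+\dist(u,J),\qquad G_\zeta^2=B_\zeta^2+(\zeta+4)_-^2 .
\]
Together with \eqref{B} this gives $G\le5\|\nabla G\|^2$ outside $\Sigma$. In $\Sigma$ we have $|G_u|=2b|b'|+\dist(u,J)>0$. This proves (i).

The closure of $\Sigma$ contains no zero of $G$, except for the origin in Case I. In that case, at points of $\Sigma$ near the origin, $G\le u^q/q+\frac12\|\nabla G\|^2$ and $\|\nabla G\|\ge u^{q-1}$. So the exponent $1-1/q$ is valid, and the positive $u$-axis shows that no smaller one is. Coercivity is clear.
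\end{proof}

\subsection*{The change of variables}
We write the points of $\R^4$ as $x=(u,w_1,w_2,z)$. For $u>0$ define $R_1,R_2$ by
\begin{equation}\label{R}
w_1=u^N-u^{N+2k}R_1,\qquad w_2=u^MR_1-u^{M+2k}R_2,
\end{equation}
and put
\[
\phi_1=u^N(1-Nh),\qquad \phi_2=u^M(1-Mh)R_1=(1-Mh)\big(u^{M-2k}-w_1u^{3N-2k}\big).
\]
We shall see that $(R_1,R_2)$ tends to $\Lambda(\omega)$ along slow trajectories, where $\Lambda(\gf)=(0,0)$ and
\begin{equation}\label{Lambda}
\Lambda(\gamma,\alpha)=\frac{N(N-1)}{\gamma^2}\left(1,\ \frac{M(M-1)-2k(k+1)+2k^2\alpha}{\gamma^2}-k(N+2k)\right).
\end{equation}
Since $N(N-1)>0$ and $k\ne0$, the map $\Lambda$ is injective on $\PP$. By the Tarski--Seidenberg theorem, $\Lambda(S)$ is semi-algebraic. So it is a Boolean combination of finitely many sets $\{P_i\ge0\}$, $1\le i\le l$, with polynomials $P_i$. Its indicator function is then a polynomial $T$ in the indicator functions of these sets.

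Fix a semi-algebraic $C^2$ function $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,+\infty)$. Let
\[
\chi_i=\psi\big(-|h|^{-1/4}P_i(R_1,R_2)\big),\qquad \chi=2T(\chi_1,\dots,\chi_l)-1,\qquad \sigma=u^K\chi .
\]
Here $K=jk$ with a large positive integer $j$. The function $\chi$ is bounded. For bounded $(w_1,w_2)$, its derivatives of order at most two are bounded by a fixed power of $1/|h|$. So we can choose $j$ such that $\sigma$, $u^K$ and their derivatives of order at most two are $O(u^{M+5k})$.

Since $2N-7k=5k+4$ has the sign of $k$, we also have $u^{3N-2k}=O(u^{N+5k})$. Altogether, for bounded $(w_1,w_2)$,
\begin{equation}\label{sizes}
\begin{gathered}
\phi_1,\phi_2,\sigma=O(u^N),\qquad \partial_u\phi_1,\partial_u\phi_2,\partial_u\sigma=O(u^{N-1}),\\
\partial_{w_1}\phi_2,\partial_{w_1}\sigma=O(u^{N+5k}),\qquad\partial_{w_2}\sigma=O(u^{M+5k}),
\end{gathered}
\end{equation}
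and all second derivatives of $\phi_1,\phi_2,\sigma$ tend to $0$ as $u\to u_*$. For $u\le0$ we set $\phi_1=\phi_2=\sigma=0$ and $\Psi(x)=x$. For $u>0$ we set
\[
\Psi(x)=x-\psi\big(|h|/\delta\big)\,\psi\big(w_1^2+w_2^2+z^2\big)\,(0,\phi_1,\phi_2,\sigma),
\]
with $\delta>0$ small. Our objective function is
\[
g=G\circ\Psi .
\]

\begin{lemma}\label{objective}
For small $\delta$, $\Psi$ is a semi-algebraic $C^2$ diffeomorphism of $\R^4$. The function $g$ has all the properties stated in Lemma \ref{model}, with $\Psi^{-1}(\Sigma)$ in place of $\Sigma$ and $20$ in place of $5$.
\end{lemma}

\begin{proof}
The $i$-th derivative of $\psi(|h|/\delta)$ is $O(u^{-i})$ for $i=1,2$, uniformly in $\delta$. Recall that $N>2$ in Case I and $N<0$ in Case II. By \eqref{sizes}, $\Psi$ is $C^2$, and $\Psi-\mathrm{id}$ is bounded together with its first two derivatives. For small $\delta$, the Jacobian $\Psi'$ satisfies $\|\Psi'-I\|\le\frac12$. So $\Psi$ is a bi-Lipschitz diffeomorphism that fixes the origin, and
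\[
\tfrac12\|\nabla G\circ\Psi\|\le\|\nabla g\|\le\tfrac32\|\nabla G\circ\Psi\|.
\]
On the support of $\Psi-\mathrm{id}$ we have $u\in J$, and $w_1,w_2,z$ are bounded. Hence $\nabla G\circ\Psi$ is bounded there, and $\nabla g=\Psi'^{\,T}(\nabla G\circ\Psi)$ is Lipschitz. The other properties pass directly from $G$ to $g$.
\end{proof}

\section{Convergence of trajectories}

Let $g$ be the function of Section 3, fix $\omega\in\PP$, and write $y=(u,w_1,w_2,z)$ for a trajectory.

\begin{definition}
A trajectory is \emph{slow} if $u>0$ for large $s$, and
\[
u\to u_*,\qquad (w_1,w_2,z)\to0,\qquad \dot u/u\to0 .
\]
\end{definition}

\begin{lemma}\label{alternative}
Every trajectory converges exponentially or is slow. Along a slow trajectory, $z_-$ is exponentially small, and for large $s$
\begin{gather}
Du=-uh+O(u^{N-1}),\label{equ}\\
Dw_1+w_1=\phi_1+O(u^{N+5k}),\qquad Dw_2+w_2=\phi_2+O(u^{M+5k}),\label{eqw}\\
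Dz=-|z-\sigma|.\label{eqz}
\end{gather}
\end{lemma}

\begin{proof}
We first show that a trajectory which does not converge exponentially satisfies
\begin{equation}\label{end}
u\to u_*,\qquad(w_1,w_2,z)\to0.
\end{equation}
Every limit point is critical, hence a zero of $g$. In Case I the trajectory is bounded, and \eqref{end} follows from Lemma \ref{loj}(iii) and Lemma \ref{objective}.

In Case II the same lemmas show that there is no limit point. Since $g(y)$ is bounded, this forces $u\to+\infty$. Then $\Psi(y)-y\to0$, and $\nabla g(y)\to0$ gives $w_1,w_2,z_+\to0$ and $(z+4)_-\to0$. In particular $E\to0$. Suppose that $z(s_n)\le-3r$ for some $r>0$ and some $s_n\to+\infty$. For large $n$, the ball of radius $r$ about $y(s_n)$ misses $\Psi^{-1}(\Sigma)$, so $g\le20\|\nabla g\|^2$ on it. Lemma \ref{loj}(ii) then makes $y$ converge, a contradiction. This proves \eqref{end}.

Assume now \eqref{end}. Near $y(s)$, for large $s$,
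\[
g=B(\zeta,b(u))+\tfrac12(w_1-\phi_1)^2+\tfrac12(w_2-\phi_2)^2,\qquad\zeta=z-\sigma .
\]
By \eqref{sizes}, the equations \eqref{eqw} hold and
\begin{equation}\label{raw}
Du=-B_b\,b'(u)+O(u^{N-1}),\qquad Dz=-B_\zeta\le0 .
\end{equation}
All the error terms vanish when $u\le0$. If $\mu=1$, the inequality $Dz\le0$ says that $e^{\gamma s}s^\alpha\dot z$ is nonincreasing. If $\mu=0$, it says that $\dot z\le0$. In both cases $(\dot z)_+$ is exponentially small. Since $z\to0$, so is $z_-$.

In Case II we have $\dot u/u\to0$, because $\dot u\to0$. In Case I, \eqref{B} and \eqref{raw} give $|Du|\le Cu_+^{q-1}$, so Lemma \ref{cone}(ii) applies.

Suppose that $u$ is exponentially small. By \eqref{eqw}, \eqref{sizes} and Lemma \ref{linear}(i), so are $w_1$ and $w_2$. By \eqref{B} we have $|Dz+z|\le z_-+|\sigma|+b(u)$, so $z$ is exponentially small as well. Thus $y$ converges exponentially.

Otherwise $\dot u/u\to0$, and $u$ has a fixed sign for large $s$. If it were negative, then $Du=0$, and $u$ would be exponentially small because $u\to0$. This contradicts $\dot u/u\to0$. So the trajectory is slow.

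Finally, along a slow trajectory $\log u=o(s)$. Hence $\zeta\ge-z_--Cu^K>-b(u)$ for large $s$. Then \eqref{B} turns \eqref{raw} into \eqref{equ} and \eqref{eqz}.
\end{proof}

The next lemma shows that a slow trajectory reveals the parameter through its position alone.

\begin{lemma}\label{reading}
Let $u>0$, $w_1$, $w_2$ satisfy \eqref{equ} and \eqref{eqw}, with $u\to u_*$ and $\dot u/u\to0$. Then:
\begin{itemize}
\item[(i)] $h\sim\gamma/(ks)$, that is, $u\sim(|k|s/\gamma)^{-1/k}$;
\item[(ii)] $(R_1,R_2)=\Lambda(\omega)+O(s^{-1/2})$;
\item[(iii)] for large $s$, $\chi$ is constant near $(u(s),w_1(s),w_2(s))$, equal to $1$ if $\omega\in S$ and to $-1$ if $\omega\notin S$;
\item[(iv)] every solution of $DZ+Z=u^K$ satisfies $Z=u^K\big(1+j\gamma/s+O(s^{-3/2})\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $p=-\dot u/u$ and $\rho=p/h$. Since $N-1=(k+1)+5k$, equation \eqref{equ} reads $Du/u=-h+O(h^6)$. Using $\dot h=-kph$ and $Du/u=\mu(p^2-\dot p)-cp$, we obtain
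\begin{equation}\label{rho}
\frac{d}{ds}\frac1h=k\rho,\qquad \mu\dot\rho+c\rho=1+\mu(k+1)h\rho^2+O(|h|^5).
\end{equation}
We have $h\rho^2=p\rho$ and $p\to0$, so we may view the second equation as linear in $\rho$. Lemma \ref{linear}(i) gives $\rho\to1/\gamma$. (If $\mu=0$, all assertions about $\rho$ are immediate from \eqref{rho}.) The first equation now proves (i).

We refine this in three steps. First, $\mu\dot\rho+\gamma\rho=1+O(1/s)$, so $\rho=1/\gamma+O(1/s)$. Hence $h=\gamma/(ks)+O(s^{-2}\log s)$. Second, with $\beta=\mu(k+1)/k-\alpha$, it follows that $\mu\dot\rho+\gamma\rho=1+\beta/(\gamma s)+O(s^{-3/2})$. Therefore
\[
\rho=\frac1\gamma\Big(1+\frac{\beta}{\gamma s}\Big)+O(s^{-3/2}),\qquad
\frac1h=\frac k\gamma\Big(s+\frac\beta\gamma\log s+\mathrm{const}+O(s^{-1/2})\Big).
\]
Third, these expansions show that $h$, $h\rho^2$ and $\rho/s$ are regular. By \eqref{rho} and Lemma \ref{linear}(ii), $\rho$ is regular, and so is $p=h\rho$.

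For real $\nu$ and any function $Y$ we have $(1+D)(u^\nu Y)=u^\nu\LL_\nu Y$, where
\begin{equation}\label{Lnu}
\LL_\nu Y=\mu\ddot Y+(c-2\mu\nu p)\dot Y+\big(1-\nu h+\mu\nu(\nu-1)p^2+O(h^6)\big)Y .
\end{equation}
The coefficients of $\dot Y$ and $Y$ are regular, with limits $\gamma$ and $1$. Lemma \ref{linear}(ii), applied to $\LL_KY=1$, proves (iv).

Insert the first identity of \eqref{R} into \eqref{eqw}. The term $u^N(1-Nh)$ cancels against $\phi_1$, and $u^{2k}=h^2$. What remains is
\[
\LL_{N+2k}R_1=\mu N(N-1)\rho^2+O(s^{-3}).
\]
By Lemma \ref{linear}(ii),
\begin{equation}\label{R1}
R_1=A_0+\frac{A_1}{s}+O(s^{-3/2}),\quad \dot R_1=-\frac{A_1}{s^2}+O(s^{-5/2}),\quad\mu\ddot R_1=O(s^{-5/2}),
\end{equation}
where
\[
A_0=\frac{\mu N(N-1)}{\gamma^2},\qquad A_1=A_0\Big(\frac{2\beta}{\gamma}+\frac{(N+2k)\gamma}{k}\Big).
\]
Now insert the second identity of \eqref{R} into \eqref{eqw}. The term $u^M(1-Mh)R_1$ cancels against $\phi_2$. By \eqref{Lnu} and \eqref{R1},
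\begin{align*}
\LL_{M+2k}R_2&=\frac{\mu\ddot R_1+(c-2\mu Mp)\dot R_1}{h^2}+\mu M(M-1)\rho^2R_1+O(s^{-3})\\
&=-\frac{k^2A_1}{\gamma}+\frac{\mu M(M-1)A_0}{\gamma^2}+O(s^{-1/2}).
\end{align*}
The constant on the right is $0$ if $\mu=0$. If $\mu=1$, it equals
\[
A_0\Big(\frac{M(M-1)-2k^2\beta}{\gamma^2}-k(N+2k)\Big),
\]
which is the second component of \eqref{Lambda}. Lemma \ref{linear}(i), applied to $R_2$ minus this constant, proves (ii).

By (i) and (ii), the argument of $\psi$ in $\chi_i$ is
\[
-|h|^{-1/4}P_i(\Lambda(\omega))+O(s^{-1/4}).
\]
It is eventually less than $1$ if $P_i(\Lambda(\omega))\ge0$, and it tends to $+\infty$ otherwise. So for large $s$, $\chi_i$ is locally constant and equal to the indicator of $P_i(\Lambda(\omega))\ge0$. Since $\Lambda$ is injective, (iii) follows.
\end{proof}

\begin{theorem}\label{core}
Let $g$ be the function of Section 3.
\begin{itemize}
\item[(a)] If $\omega\notin S$, every trajectory converges exponentially.
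\item[(b)] If $\omega\in S$, there is a nonempty open set of initial data whose trajectories are slow and satisfy
\[
u\sim(|k|s/\gamma)^{-1/k},\qquad (w_1,w_2,z)=O(u^N).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Lemma \ref{alternative} it suffices to exclude slow trajectories. Along such a trajectory $\sigma=-u^K$ for large $s$, by Lemma \ref{reading}(iii). The function $z_-$ is exponentially small, whereas $u^K$ is of order $s^{-j}$. So $z-\sigma>0$ for large $s$, and \eqref{eqz} becomes $Dz+z=-u^K$. Lemma \ref{reading}(iv) gives $z\sim-u^K$. This contradicts the exponential smallness of $z_-$.

(b) We replace the ledge by a valley. Let $\tilde\Psi$ be defined like $\Psi$, with $u^K$ in place of $\sigma$, and let
\[
\tilde g=\tilde G\circ\tilde\Psi,\qquad\tilde G(u,e_1,e_2,\zeta)=b(u)^2+\tfrac12(e_1^2+e_2^2+\zeta^2).
\]
We may assume that $\delta$ was chosen small enough for $\tilde\Psi$ too. As in Lemma \ref{objective}, $\tilde g$ has a Lipschitz gradient.

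Fix a large time $s_1$ and a small $\e>0$. Let $\mathcal U$ be the set of data at time $s_1$ with
\[
u>0,\qquad\mu|\dot u|<\tfrac\gamma4u,\qquad\tilde g(y)+\tfrac\mu2\|\dot y\|^2<\e .
\]
This set is open and nonempty. Consider a solution of $Dy+\nabla\tilde g(y)=0$ with data in $\mathcal U$. As long as $u>0$, the energy bound keeps $h,w_1,w_2,z$ small. Hence \eqref{equ} and \eqref{eqw} hold, $Dz+z=u^K$, and $|Du|\le\e_0u$. By Lemma \ref{cone}(i), $u$ stays positive for all $s\geq s_1$. By Lemma \ref{loj}(i), $\nabla\tilde g(y)\to0$, which gives \eqref{end}. Then $\dot u/u\to0$ by Lemma \ref{cone}(ii).

So Lemma \ref{reading} applies and yields the asymptotics claimed in (b). It also shows that, for large $s$, we have $\chi=1$ near $y(s)$ and $z(s)>u(s)^K$. Since $B=b^2+\frac12\zeta^2$ for $\zeta>0$, the functions $g$ and $\tilde g$ coincide near $y(s)$ for all large $s$.

For integers $i\ge s_1$, let $\mathcal U_i$ be the set of data in $\mathcal U$ for which $\nabla g(y(s))=\nabla\tilde g(y(s))$ for all $s\ge i$. These sets are relatively closed and cover $\mathcal U$. By Baire's theorem, some $\mathcal U_i$ has an interior point. The flow of $\tilde g$ carries the interior of $\mathcal U_i$ to a nonempty open set of data at time $i$. From that time on, the corresponding solutions are trajectories for $g$. The flow of $g$ transports this open set to any other initial time.
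\end{proof}

Case II gives our first main result.

\begin{theorem}\label{unbounded}
Let $S\subseteq\PP$ be semi-algebraic. There is a semi-algebraic function $g:\R^4\to[0,+\infty)$ with Lipschitz gradient and quadratic growth such that:
\begin{itemize}
\item[(a)] every critical point is a global minimizer, at which $g$ has exponent $\frac12$;
\item[(b)] if $\omega\notin S$, every trajectory converges exponentially;
\item[(c)] if $\omega\in S$, then $\|y(s)\|\sim(3s/\gamma)^{1/3}$ for a nonempty open set of initial data.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma \ref{objective} and Theorem \ref{core} with $q=-1$, so that $k=-3$.
\end{proof}

\begin{remark}
Take $S=\{\alpha=\frac12\}$. Then the gradient flow and every heavy ball system converge from all initial data, but \eqref{DS} has an open set of unbounded trajectories for all $\lambda,\gamma_0>0$. So the boundedness hypothesis of \cite{L} cannot be replaced by boundedness of the trajectories of those systems. The choice $S=\PP\setminus\{\gf\}$ shows that the small mass required in \cite{JL} cannot be chosen independently of the initial data.
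\end{remark}

\section{Convergence rates}

Case I gives our result on rates.

\begin{theorem}\label{main}
Let $S\subseteq\PP$ be semi-algebraic, let $\theta\in(\frac12,1)$ be rational, and put $r=\frac{1-\theta}{2\theta-1}$. There is a coercive semi-algebraic function $g:\R^4\to[0,+\infty)$ with Lipschitz gradient and quadratic growth such that:
\begin{itemize}
\item[(a)] every critical point is a global minimizer, the least exponent of $g$ at the minimizer $0$ is $\theta$, and $g$ has exponent $\frac12$ at all other minimizers;
\item[(b)] if $\omega\notin S$, every trajectory converges exponentially;
\item[(c)] if $\omega\in S$, every trajectory converges at the rate $O(s^{-r})$, and for a nonempty open set of initial data
\[
\|y(s)\|\sim\Big(\frac{r\gamma}{s}\Big)^{r},\qquad g(y(s))\sim(1-\theta)\Big(\frac{r\gamma}{s}\Big)^{\frac1{2\theta-1}}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
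Take $q=1/(1-\theta)$, so that $k=1/r$ and $q/k=1/(2\theta-1)$. Lemma \ref{objective} gives the properties of $g$, including (a). Theorem \ref{core}(a) gives (b), and Lemma \ref{loj}(iii) gives the upper bound in (c). For the trajectories of Theorem \ref{core}(b) we have $\|y\|\sim u$ and $g(y)=u^q/q+O(u^{2N})\sim u^q/q$. This proves the rest of (c).
\end{proof}

We now return to the time variable of \eqref{DS}.

\begin{corollary}\label{compare}
Let $\theta$ and $r$ be as in Theorem \ref{main}. Each of the following statements holds for some function $g$ with the properties listed there, up to and including {\rm(a)}.
\begin{itemize}
\item[(i)] For all $\lambda,\gamma_0>0$, every trajectory of \eqref{DS} converges at a rate $O(e^{-at^2})$ with $a>0$. The gradient flow and every system \eqref{S} with $\alpha\ne\frac12$ have an open set of trajectories that converge exactly at the order $s^{-r}$.
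\item[(ii)] For all $\lambda,\gamma_0>0$, \eqref{DS} has an open set of trajectories that converge exactly at the order $t^{-2r}$. All trajectories of the gradient flow, and of every system \eqref{S} with $\alpha\neq\frac12$, converge exponentially.
\item[(iii)] All trajectories of \eqref{DS} converge at a rate $O(e^{-at^2})$ with $a>0$ if and only if $\gamma_0/\sqrt\lambda\in Q$. Here $Q\subseteq(0,+\infty)$ is any prescribed finite union of points and intervals.
\end{itemize}
\end{corollary}

\begin{proof}
Take for $S$ the sets $\PP\setminus\{\alpha=\frac12\}$, $\{\alpha=\frac12\}$ and $\{\alpha=\frac12,\ \gamma\notin Q\}$, respectively.
\end{proof}

For a function on which all trajectories converge, let $r_g(\omega)\in[0,+\infty]$ be the supremum of the numbers $r\ge0$ such that every trajectory with parameter $\omega$ converges at the rate $O(s^{-r})$.

\begin{corollary}
Let $f$ be a function on $\PP$ with finitely many values, each a positive rational or $+\infty$, and with semi-algebraic level sets. Then $f=r_g$ for some coercive semi-algebraic function $g$ with Lipschitz gradient on some $\R^n$.
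\end{corollary}

\begin{proof}
For each finite value $r$ of $f$, apply Theorem \ref{main} with $S=f^{-1}(r)$ and $\theta=(r+1)/(2r+1)$. Add the resulting functions in separate variables, so that the systems decouple. If $f\equiv+\infty$, take $S=\emptyset$.
\end{proof}

Finally, we show that one more derivative rules out Theorem \ref{main} for every $S$ other than $\emptyset$ and $\PP$, even if quadratic growth is not required. The last step of the proof is the passage from the Morse--Bott property to the exponent $\frac12$, see \cite{RB}. Topological arguments were used in \cite{NS} to find gradient trajectories with a given limit.

\begin{theorem}\label{smooth}
Let $g:\R^n\to[0,+\infty)$ be a coercive semi-algebraic function of class $C^2$ with Lipschitz gradient, whose critical points are its zeros. The following statements are equivalent:
\begin{itemize}
\item[(a)] $g$ has exponent $\frac12$ at every zero;
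\item[(b)] for every $\omega\in\PP$, all trajectories converge exponentially;
\item[(c)] for some $\omega\in\PP$, all trajectories converge exponentially.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{loj} shows that (a) implies (b), and (b) implies (c). Assume (c), and consider a zero of $g$, which we take to be the origin. Let $W$ be the kernel of the positive semidefinite matrix $\nabla^2g(0)$, and let $\Pi$ be the orthogonal projection onto $W$. By the implicit function theorem, in a neighborhood $U$ of $0$ the set
\[
\Gamma=\{x\in U:(I-\Pi)\nabla g(x)=0\}
\]
is a $C^1$ graph over a neighborhood of $0$ in $W$.

It suffices to show that $g$ vanishes on $\Gamma$ near $0$. Indeed, let $x$ be near $0$, and let $x'\in\Gamma$ satisfy $\Pi x'=\Pi x$. Then $g(x)\le\frac{L_g}2\|x-x'\|^2$. Also $\|x-x'\|\le C\|\nabla g(x)\|$, because the Hessian is positive definite on $W^\perp$. This gives the exponent $\frac12$. If $W=\{0\}$, there is nothing more to prove.

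Let $X=(y,\dot y)$ if $\mu=1$, and $X=y$ if $\mu=0$. Write the system as $\dot X=\mathcal AX+\mathcal N(s,X)$, where $\mathcal A$ is the linearization at $0$ of the system with $\alpha=0$. Since $g$ is $C^2$, we have $\|\mathcal N(s,X)\|=o(\|X\|)$ as $s\to+\infty$ and $X\to0$.

The phase space is the direct sum of $\ker\mathcal A$, which we identify with $W$, and an invariant subspace on which all eigenvalues of $\mathcal A$ have negative real part. Accordingly $X=\xi+\xi'$, with $\xi=\Pi(y+\mu\dot y/\gamma)$. In a suitable Euclidean norm, $\langle\mathcal A\xi',\xi'\rangle\le-\eta\|\xi'\|^2$ with $\eta>0$. Hence the cone $\|\xi'\|\le\|\xi\|$ is forward invariant as long as $X$ is small and $s$ is large. In this cone $\|\dot\xi\|\le C\|\xi\|$, and $\|\dot\xi\|=o(\|\xi\|)$ if $X\to0$.

Start at a large time $s_1$ from $X=\xi_0$, where $\xi_0$ ranges over a small closed ball $\mathcal B\subseteq W$ centered at $0$. The function $g$ has some exponent at $0$, so Lemma \ref{loj}(ii) applies. It shows that $X$ stays small and converges uniformly in $\xi_0$, and that $y$ tends to a zero $\bar y(\xi_0)\in\Gamma$ of $g$. Thus $(\xi_0,s)\mapsto\xi(s)$ is continuous on $\mathcal B\times[s_1,+\infty]$.

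Let $\xi_0\neq0$. By the cone property, $\xi(s)\ne0$ for finite $s$. Suppose that $\xi(+\infty)=0$. Then $X\to0$, so $\|\dot\xi\|=o(\|\xi\|)$ and $X$ is not exponentially small. But $y$ is exponentially small by (c), and the equation then shows the same for $\dot y$. This is a contradiction.

We have found a homotopy from the identity to $\xi_0\mapsto\Pi\bar y(\xi_0)$ that does not vanish on $\partial\mathcal B$. By Brouwer degree, $\Pi\bar y(\mathcal B)$ contains a neighborhood of $0$ in $W$. Since $\Gamma$ is a graph, all its points near $0$ are zeros of $g$.
\end{proof}

\begin{remark}
The functions in Theorems \ref{unbounded} and \ref{main} are nonconvex and their minimizers are not isolated. For $\omega\in S$, the slow behavior is asserted for an open set of initial data, not for all of them. We do not know whether the set of parameters admitting non-exponential convergence is semi-algebraic for every coercive semi-algebraic function with Lipschitz gradient.
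\end{remark}

\end{document}
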